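# The Brown Clustering Algorithm Is Statistically Optimal under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brown clustering algorithm reads words in decreasing order of frequency and merges greedily within a window of $m+1$ clusters. The algorithm is regarded as a heuristic, and its window as a way to save time. We ask what the window costs in data. Suppose that text is drawn from a class-based bigram model with $m$ classes, generic positive transition probabilities, and word frequencies following Zipf's law with exponent $s$. For $s\ge 1/2$ the window costs nothing: the algorithm recovers every class at the information-theoretic threshold, including the leading constant. For $s<1/2$ it needs order $n^{2-2s}$ tokens on a vocabulary of size $n$, so the exponent $1/2$ is sharp. For $1/2\le s<1$, removing the window increases the amount of text needed by a polynomial factor. We also characterize the exceptional models on which the algorithm is inconsistent.

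## 1 INTRODUCTION

The algorithm of Brown *et al.* (1992) is a standard source of word classes in natural language processing. Stratos *et al.* (2014) observed that it has no recovery guarantee, even on text generated by its own model, and designed a spectral algorithm that has one. In their experiments, however, the greedy algorithm remained slightly ahead in quality at the largest scale.

Both algorithms use the same shortcut. They keep $m$ clusters, admit words one at a time from most to least frequent, and make one irreversible merge after each arrival. In the Brown algorithm, this means that a word is classified using only those of its neighbors that have already arrived. We study the statistical effect of this shortcut.

Let $u_1>\dots>u_n$ be the word probabilities, with $u_x\propto x^{-s}$, and let $N$ be the corpus length. Put
$$N^*=\frac{\log n}{D\,u_n},$$
where the constant $D$, defined in Eq. (3), measures how much the classes' contexts differ. Under the assumptions of Section 4, we prove the following.

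1. The Brown algorithm recovers all classes if $N\ge(1+\eta)N^*$ and $Nu_1^2\to\infty$. For $s\ge1/2$, the first condition implies the second (Theorem 5.1).
2. Every algorithm fails if $N\le(1-\eta)N^*$, and the Brown algorithm fails if $Nu_1^2\to0$ (Theorem 6.1).
3. For $1/2\le s<1$, greedy merging without a window fails with constant probability on corpora polynomially longer than $N^*$ (Theorem 6.2).
4. Our genericity condition is necessary and sufficient for consistency on a fixed vocabulary (Theorem 6.3).

Table 1: Tokens needed for exact recovery.

| Zipf exponent | Lower bound $N^*$ for all algorithms | Brown algorithm |
|---|---|---|
| $0<s<1/2$ | $n\log n/((1-s)D)$ | order $n^{2-2s}$ |
| $1/2\le s<1$ | $n\log n/((1-s)D)$ | $(1+o(1))N^*$ |
| $s=1$ | $n\log^2 n/D$ | $(1+o(1))N^*$ |
| $s>1$ | $\zeta(s)\,n^s\log n/D$ | $(1+o(1))N^*$ |

Section 2 reviews the algorithm and earlier results, and Sections 3 and 4 set up the notation and model. Section 5 proves the guarantee. Section 6 compares the algorithm with its alternatives.

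## 2 BACKGROUND

### 2.1 THE ALGORITHM AND ITS WINDOW

For sets of words $F,F'$, let $\#(F)$ count the tokens from $F$ in the whole corpus, and let $\#(F,F')$ count the bigrams in $F\times F'$. A collection $\mathcal C$ of active clusters has score
$$Q(\mathcal C)=\sum_{F,F'\in\mathcal C}\#(F,F')\log\frac{N\,\#(F,F')}{\#(F)\,\#(F')}.\tag{1}$$
The sum runs over active clusters only. Up to scaling, this is the quantity maintained by the implementation of Liang (2005), whose update rule appears in Figure 7 of Stratos *et al.* (2014).

> **Input:** a corpus and the number of classes $m$.
>
> **Output:** $m$ word clusters.
>
> 1. Sort the words by decreasing observed count. Make the first $m$ words singleton clusters.
> 2. For each remaining word in order, add it as a singleton, and then merge the two clusters whose merger leaves $Q$ largest.
>
> Break all ties uniformly at random.

Figure 1: The Brown algorithm. We omit the final $m-1$ merges, which arrange the output in a tree.

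The algorithm *succeeds* if its output is the true partition of the entire vocabulary. Derczynski and Chester (2016) study the size of the active set empirically. We know of no earlier recovery guarantee for Figure 1.

### 2.2 EXACT RECOVERY IN BLOCK MODELS

Theorem 5.2 and Appendix C of Stratos *et al.* (2014) give a spectral guarantee for independently sampled bigrams. In our setting, their sufficient sample size is at least of order $(\log n)/u_n^2$, which exceeds $N^*$ by a factor of order $1/u_n\ge n$.

Sanders *et al.* (2020) treat a single trajectory in which the words of each class are equally likely. They attain the optimal order by a spectral step followed by repeated likelihood refinement.

For stochastic block models, Abbe and Sandon (2015) found the exact recovery threshold. Our $D$ is their Chernoff–Hellinger divergence applied to context distributions, and our lower bound for all algorithms adapts their use of ambiguous profiles. Degree-corrected models are treated by Gao *et al.* (2018) and Arts (2026). The form of $N^*$ is therefore expected. Our contribution is that the unmodified greedy algorithm attains it, with no spectral initialization and no refinement.

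Growing a planted partition sequentially goes back to Condon and Karp (2001), and clustering with a bounded number of active clusters is studied by Ackerman and Dasgupta (2014). We also use the interpretation of Eq. (1) as a maximized Poisson likelihood, due to Karrer and Newman (2011).

## 3 NOTATION

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letter $K$ denotes a positive constant independent of $n$ and $N$, which may change between occurrences. In statements about all words, $o(1)$ denotes a quantity bounded by a single deterministic sequence tending to zero. For a set of words $F$, we write $u(F)=\sum_{x\in F}u_x$.

## 4 ZIPFIAN BROWN MODELS

Fix $s>0$, $m\ge2$ and a class map $C:\mathbb N\to[m]$. On the vocabulary $[n]$, define
$$H_k=\sum_{j\le k}j^{-s},\qquad u_x=\frac{x^{-s}}{H_n},\qquad U_k=\frac{H_k}{H_n},\qquad \pi^{(n)}_a=\sum_{x\le n:\,C(x)=a}u_x .$$
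Note that class $a$ has mass $\pi_a^{(k)}U_k$ within $[k]$.

The class sequence is a stationary Markov chain with transition probabilities $t^{(n)}(b|a)$ and stationary distribution $\pi^{(n)}$. Class $a$ emits each of its words $x$ with probability $u_x/\pi_a^{(n)}$. We observe one sequence of $N$ words.

We assume that $t^{(n)}\to t$, where all entries of $t$ are positive. Then $\pi^{(n)}$ converges to the stationary distribution $\pi$ of $t$. The words form a Markov chain with
$$P(x,y)=R^{(n)}_{C(x)C(y)}\,u_y,\qquad R^{(n)}_{ab}=\frac{t^{(n)}(b|a)}{\pi^{(n)}_b}\longrightarrow R_{ab}>0,$$
and
$$\sum_b\pi_bR_{ab}=\sum_b\pi_bR_{ba}=1.\tag{2}$$

The classes on either side of a class-$a$ token have limiting distribution $P_a(b,b')=\pi_bR_{ba}R_{ab'}\pi_{b'}$. Define
$$D=1-\max_{a\ne c}\ \min_{0\le\tau\le1}\ \sum_{b,b'}P_a(b,b')^{1-\tau}P_c(b,b')^{\tau}.\tag{3}$$

Let $\Gamma_i=C([i])$ be the set of classes represented among the $i$ most probable words.

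**Assumption 4.1** (Visibility). *For every $i>m$ and all distinct $a,c\in\Gamma_i$, some $b\in\Gamma_i$ has $R_{ab}\ne R_{cb}$ or $R_{ba}\ne R_{bc}$.*

This holds whenever no $2\times2$ principal submatrix of $R$ is constant, so it is generic. It requires no rank condition. It implies that the $P_a$ are distinct, and hence that $0<D<1$. We assume it everywhere except in Section 6.3.

The next assumption is used only for lower bounds.

**Assumption 4.2** (Interleaving). *For some $L$, every $L$ consecutive words include all $m$ classes.*

Since $P(x,y)\ge u_y/K$, the word chain and the bigram chain have bounded mixing times. The Bernstein inequality for stationary Markov chains (Paulin, 2015) therefore gives the following. If $Y$ counts the occurrences of a set of words or bigrams of stationary probability $p$, then for all $w>0$,
$$\Pr(|Y-Np|\ge w)\le K\exp\left(-\frac{w^2}{K(Np+w)}\right).\tag{4}$$

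## 5 GREEDY CLUSTERING UNDER THE BROWN MODEL

**Theorem 5.1.** *Fix $\eta>0$. If $N\ge(1+\eta)N^*$ and $Nu_1^2\to\infty$, then the Brown algorithm succeeds w.h.p. For $s\ge1/2$, the condition $Nu_1^2\to\infty$ can be omitted.*

Throughout this section we assume the hypotheses of the theorem.

### 5.1 AN OVERVIEW OF THE ARGUMENT

Word $k$ has about $Nu_k$ tokens. When it arrives, a fraction of about $U_k$ of its neighbors are active. The evidence available for classifying it is thus proportional to
$$\lambda_k=Nu_kU_k .$$
Every algorithm must classify the rarest word from about $\mu:=Nu_n=\lambda_n$ tokens. The window should therefore be harmless if no word has much less evidence than this. The first lemma shows where the exponent $1/2$ comes from.

**Lemma 5.1.** *Let $J\to\infty$.*

*(a) If $s<1/2$, then $\lambda_k\ge Nu_1^2\,k^{1-2s}$ for all $k$.*

*(b) If $s\ge1/2$, then $\lambda_k\ge\mu/K$ for all $k$, and $\lambda_k\ge(1-o(1))\mu$ for all $k\ge J$.*

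*In both cases, $\min_k\lambda_k\to\infty$ and $\sum_{k>J}e^{-(D-o(1))\lambda_k}\to0$.*

*Proof.* We have $\lambda_k=Nu_1^2\,k^{-s}H_k$, and $H_k\ge k^{1-s}$ gives (a). According as $s<1$, $s=1$ or $s>1$, the sequence $k^{-s}H_k$ is asymptotic to $k^{1-2s}/(1-s)$, $(\log k)/k$ or $\zeta(s)k^{-s}$. For $s\ge1/2$, each of these is eventually nonincreasing, which gives (b). The last claims follow from $Nu_1^2\to\infty$ in case (a), and from $D\mu\ge(1+\eta)\log n$ in case (b). ∎

Since $\lambda_1=Nu_1^2$, part (b) proves the last sentence of the theorem.

The rest of the proof has three steps. A pigeonhole argument shows that the first words form correct clusters. Each later merge is then approximately a likelihood-ratio test. Finally, we bound the errors of these tests, allowing for the fact that the arrival order depends on the corpus.

### 5.2 THE FIRST WORDS

Call a cluster *pure* if all its words have the same class.

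**Lemma 5.2.** *There is a sequence $J\to\infty$ with $J\le\log n$ such that, w.h.p., the first $J$ arrivals are $1,\dots,J$, and the clusters after these arrivals are the $m$ classes restricted to $[J]$.*

*Proof.* It suffices to treat each fixed $J>m$ with $\Gamma_J=[m]$, and then let $J$ grow slowly enough.

We have $Nu_1=\mu n^s\ge n^s$. By Eq. (4), w.h.p. all $n$ word counts are within $(Nu_1)^{2/3}$ of their means. The first $J+1$ means are separated by gaps of order $Nu_1$, so the arrival order is as claimed.

Since $Nu_1^2\to\infty$, the bigram counts within $[J]$ also concentrate. Hence, for each of the finitely many collections $\mathcal C$ of disjoint subsets of $[J]$,
$$\frac{Q(\mathcal C)}{Nu_1^2}\longrightarrow\sum_{F,F'\in\mathcal C}w(F)w(F')\,\bar R_{FF'}\log\bar R_{FF'}$$
in probability. Here $w(F)=\sum_{x\in F}x^{-s}$, and $\bar R_{FF'}$ is the $w\times w$-weighted average of $R_{C(x)C(y)}$ over $F\times F'$.

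Suppose that the $m+1$ active clusters are pure. Two of them have the same class, and merging these leaves the limit unchanged. By Assumption 4.1 and the strict convexity of $z\log z$, merging clusters of different classes strictly lowers it. So w.h.p. every merge preserves purity. Finally, $m$ pure clusters that cover $m$ classes must coincide with those classes. ∎

Fix this sequence $J$ from now on.

### 5.3 A SINGLE MERGE

Suppose that a word $x$ of class $a$ arrives. Let $A$ be the set of earlier words, and let $A_b$ be its part in class $b$. Put
$$d=\#(x),\quad l_b=\#(A_b,x),\quad r_b=\#(x,A_b),\quad z=\#(x,x),\quad V=z+\sum_b(l_b+r_b).$$
Call the arrival *typical at scale $U$* if, for all $b,b'$,
$$\begin{aligned}
\#(A_b)&=(1+o(1))NU\pi_b, & \#(A_b,A_{b'})&=(1+o(1))NU^2\pi_b\pi_{b'}R_{bb'},\\
d&=o(NU), & V\log(2+NV/d^2)&=o(NU^2).
\end{aligned}\tag{5}$$

**Lemma 5.3.** *Suppose that the current clusters are $A_1,\dots,A_m$ and the arrival is typical at scale $U$. For large $n$, the algorithm merges $x$ into some $A_c$. If $c\neq a$, then*
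$$\sum_b\left(l_b\log\frac{R_{bc}}{R_{ba}}+r_b\log\frac{R_{cb}}{R_{ab}}\right)+o(V)+Kz\ \ge\ -o(dU).\tag{6}$$

*Proof.* Let $I=\sum_{b,b'}\pi_b\pi_{b'}R_{bb'}\log R_{bb'}$. Merging $x$ into any $A_c$ gives score $NU^2(I+o(1))$.

Suppose instead that two old clusters are merged. By strict convexity, the terms of $Q$ not involving $\{x\}$ sum to at most $NU^2(I-1/K)$. Every old cluster has count at least $d$, so the other terms sum to at most $V\log(2+NV/d^2)=o(NU^2)$. Such a merge is therefore not chosen.

Now let $F_1,\dots,F_m$ be the clusters obtained by merging $x$ into $A_c$. For a positive matrix $\rho$, define
$$\ell_c(\rho)=\sum_{b,b'}\Big(\#(F_b,F_{b'})\log\rho_{bb'}-\rho_{bb'}\,\#(F_b)\,\#(F_{b'})/N\Big).$$
The score of this merge is $\max_\rho\ell_c(\rho)$ plus the number of active bigrams, which does not depend on $c$. By Eq. (5), the maximizer is
$$\rho_{bb'}=\frac{N\,\#(F_b,F_{b'})}{\#(F_b)\,\#(F_{b'})}=R_{bb'}+o(1).$$
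If the algorithm chooses $c$, then this $\rho$ satisfies $\ell_c(\rho)\ge\max\ell_a\ge\ell_a(\rho)$. Expanding the difference gives
$$\begin{aligned}
0\le{}&\sum_b\left(l_b\log\frac{\rho_{bc}}{\rho_{ba}}+r_b\log\frac{\rho_{cb}}{\rho_{ab}}\right)+z\log\frac{\rho_{cc}}{\rho_{aa}}\\
&-\frac dN\sum_b\#(A_b)\,(\rho_{bc}-\rho_{ba}+\rho_{cb}-\rho_{ab})-\frac{d^2}N(\rho_{cc}-\rho_{aa}).
\end{aligned}$$
The second line is $o(dU)$ by Eqs. (2) and (5). Replacing $\rho$ by $R$ in the first line gives Eq. (6). ∎

### 5.4 THE REMAINING WORDS

We approximate the random set $A$ by an interval $[k]$. Call $x$ *frequent* if $Nu_x\ge4\log^2n$, and *rare* otherwise. Define the *cutoff* of $x$ by
$$k=\begin{cases}x&\text{if $x$ is frequent},\\ \max\{j\le n:Nu_j\ge d\}&\text{if $x$ is rare and has count $d$.}\end{cases}$$
Put $\delta=(\log n)^{-1/4}$ and $\varepsilon=4\delta/s$, and let
$$k^-=\lfloor(1-\varepsilon)k\rfloor,\qquad k^+=\min\{n,\lfloor(1+\varepsilon)k\rfloor\}.$$

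If $x$ is rare and $d\le5\log^2n$, then $U_k\ge k/n\ge(\log n)^{-K}$, while $u_x\le4(\log^2n)/n$. If $x$ is frequent, then $u_x/U_k\le1/x$. Since $U_j/j$ is nonincreasing in $j$, in both cases we have, for $x>J$,
$$k\ge J,\qquad U_{k^\pm}=(1+o(1))U_k,\qquad u_x=o(U_k).\tag{7}$$

The next two lemmas are proved in Appendix A. The first controls the arrival order.

**Lemma 5.4.** *W.h.p. every word occurs, and every $x>J$ satisfies the following.*

*(a) If $x$ is frequent, then $d=(1+o(1))Nu_x$. If $x$ is rare, then $d\le5\log^2n$.*

*(b) There is a set $E_x$, empty when $x$ is frequent, such that $[k^-]\setminus E_x\subseteq A\subseteq[k^+]\cup E_x$ and $x$ forms $o(\log n)$ bigrams with $E_x\setminus\{x\}$.*

*(c) The arrival of $x$ is typical at scale $U_k$.*

The second gives a Poisson-type bound with the exact leading constant.

**Lemma 5.5.** *Let $g,g':[n]\to\mathbb R$ be bounded in absolute value by a constant, and let $x>J$ have class $a$. Define*
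$$S=\sum_y\big(\#(y,x)g(y)+\#(x,y)g'(y)\big),$$
$$\alpha=\sum_yu_yR^{(n)}_{C(y)a}\,e^{g(y)},\qquad\beta=\sum_yu_yR^{(n)}_{aC(y)}\,e^{g'(y)}.$$
*For large $n$, we have $\mathbf E\,e^S\le K\exp\big(Nu_x(\alpha\beta-1+Ku_x)\big)$.*

We can now prove the main theorem.

*Proof of Theorem 5.1.* On the events of Lemmas 5.2 and 5.4, the first incorrect merge, if there is one, involves a word $x>J$ and a class $c\ne a=C(x)$ satisfying Eq. (6). We take a union bound over $x$ and $c$, and, when $x$ is rare, over its count $d\le5\log^2n$. Once these are fixed, $k$ and $U=U_k$ are deterministic.

Let $\tau$ attain the inner minimum in Eq. (3) for the pair $(a,c)$. Define
$$g(y)=\begin{cases}\tau\log(R_{C(y)c}/R_{C(y)a})+\xi&\text{if }y\le k^-\text{ and }y\ne x,\\ K&\text{if }k^-<y\le k^+\text{ or }y=x,\\0&\text{otherwise.}\end{cases}$$
Define $g'$ in the same way from $R_{cC(y)}/R_{aC(y)}$. Choose the constant $K$ and the deterministic sequence $\xi\to0$ large enough to dominate the corresponding coefficients in Eq. (6). By Lemma 5.4(b), Eq. (6) then implies
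$$S\ge\begin{cases}-o(\lambda_x)&\text{if $x$ is frequent},\\-o(dU)-o(\mu)&\text{if $x$ is rare.}\end{cases}\tag{8}$$
We bound the unconditional probability of this event, intersected with $\{\#(x)=d\}$ in the rare case.

Put
$$\alpha_0=\sum_b\pi_bR_{ba}^{1-\tau}R_{bc}^\tau,\qquad\beta_0=\sum_b\pi_bR_{ab}^{1-\tau}R_{cb}^\tau.$$
Both are at most $1$ by Hölder's inequality, and $\alpha_0\beta_0\le1-D$. By Eq. (7), we have $\alpha=1-U(1-\alpha_0)+o(U)$, and likewise for $\beta$. Using $U^2\le U$, we obtain
$$\alpha\beta\le1-U(1-\alpha_0\beta_0)+o(U)\le1-(D-o(1))U.\tag{9}$$

*Frequent words.* By Lemma 5.5 and Markov's inequality, Eq. (8) has probability at most $e^{-(D-o(1))\lambda_x}$. These bounds sum to $o(1)$ by Lemma 5.1. If $s<1/2$, then $\mu\ge n^{1-2s}$, so all words are frequent and the proof is complete. Assume from now on that $s\ge1/2$.

*Rare words with $d\le\mu$.* Here $k=n$ and $U=1$. Since $Nu_x\ge\mu$, the same argument gives the bound $e^{-(D-o(1))\mu}$.

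*Rare words with $d>\mu$.* Here $d>Nu_{k+1}$, so Lemma 5.1 gives
$$dU\ge(1-o(1))\lambda_k\ge(1-o(1))\mu.$$
Add the bounded constant $h=-\log(\alpha\beta)\ge(D-o(1))U$ to every value of $g$. This changes $\alpha\beta$ to $1$. On the event $\#(x)=d$, it increases $S$ by at least $h(d-1)$. Since $Nu_x^2=o(1)$, Lemma 5.5 bounds the probability by
$$K\exp\big(-h(d-1)+o(dU)\big)\le e^{-(D-o(1))\mu}.$$

The rare words thus contribute at most $Kn(\log^2 n)\,e^{-(D-o(1))\mu}\le n^{-\eta+o(1)}$ in total. ∎

## 6 COMPARISONS

### 6.1 COMPARISON TO THE BEST POSSIBLE ALGORITHM

The names of the words should not reveal their classes. To compare with arbitrary estimators, we therefore rename the words by a hidden, uniformly random permutation. This does not affect the Brown algorithm.

**Theorem 6.1.** *Suppose that Assumption 4.2 holds, and fix $0<\eta<1$.*

*(a) If $N\le(1-\eta)N^*$, then every estimator fails w.h.p., even if it knows the entire model apart from the renaming.*

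*(b) If $Nu_1^2\to0$, then the Brown algorithm fails w.h.p.*

The proof is in Appendix B. Since $u_1^{-2}$ has order $n^{2-2s}$ for $s<1$, Theorems 5.1 and 6.1 give Table 1.

### 6.2 COMPARISON TO MERGING WITHOUT A WINDOW

The window was introduced to approximate the *full greedy algorithm*, which starts with every word active and always makes the best available merge. The approximation can need far less data than the algorithm it approximates.

**Theorem 6.2.** *Suppose that Assumption 4.2 holds. Let $1/2\le s<1$ and $N=\lfloor n^\nu\rfloor$, where $1<\nu<2-s$. With probability bounded away from zero, the first merge of the full greedy algorithm joins words of different classes.*

The algorithm of Figure 1 succeeds w.h.p. on these corpora, since $N^*$ has order $n\log n$.

The proof, in Appendix C, explains the difference. Two infrequent words share almost no neighbors, so their merge cost is governed by their counts. The window groups the neighbors into classes before infrequent words are considered.

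### 6.3 COMPARISON TO THE SPECTRAL ALGORITHM

On some models the spectral algorithm is consistent and the Brown algorithm is not. The next theorem, proved in Appendix D, does not assume Zipf's law.

**Theorem 6.3.** *Fix a stationary Brown model with $n>m$ words, probabilities $u_1>\dots>u_n>0$, positive transitions, and distinct $P_1,\dots,P_m$. As $N\to\infty$, the success probability of the Brown algorithm tends to one if and only if the condition of Assumption 4.1 holds for all $m<i\le n$.*

For example, take four equally likely classes and
$$R=\frac14\begin{pmatrix}5&5&4&2\\5&5&2&4\\4&2&5&5\\2&4&5&5\end{pmatrix},\qquad\Gamma_5=\{1,2\}.$$
This matrix has full rank, so the spectral embedding of Stratos *et al.* (2014) is consistent. The Brown algorithm is not, because it must distinguish classes 1 and 2 before any informative context is active.

## 7 CONCLUSION

Under Zipf's law with exponent at least $1/2$, frequency ordering supplies each word with enough classified context to make a single greedy pass statistically optimal. For exponents in $[1/2,1)$, the window saves data as well as time.

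These results are asymptotic. They concern a correctly specified model with positive transitions and a fixed, known number of classes. We have not treated growing $m$, windows of intermediate size, or partial recovery below $N^*$. We also do not know whether the full greedy algorithm is suboptimal for $s\ge1$.

## A PROOFS OF LEMMAS 5.4 AND 5.5

*Proof of Lemma 5.4.* Let $E$ be the set of words $y$ with $|\#(y)-Nu_y|>\delta Nu_y$. By Eq. (4), the following hold w.h.p.:

- No word with $Nu_y\ge\log^2n$ belongs to $E$.
- Every word with $Nu_y<\log^2n$ has count at most $2\log^2n$.
- Every class has at least $N/K$ tokens.

This proves (a). Since $\mu\ge\log n$, Eq. (4) also gives $\mathbf E|E|\le Kn\,e^{-\sqrt{\log n}/K}$. By Markov's inequality and $n\le N$, w.h.p.
$$\#(E)\le N e^{-\sqrt{\log n}/K}.\tag{10}$$

To see that every rare word occurs, apply Lemma 5.5 with $g\equiv\log(1-D)$ and $g'\equiv0$. It gives $\Pr(\#(x)=0)\le e^{-(D-o(1))\mu}=o(1/n)$.

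*Part (b).* If $x$ is frequent, then $|d-Nu_k|\le\delta Nu_k$. If $x$ is rare, then $d\le Nu_k$, and also $Nu_k\le(1+1/k)^sd$ when $k<n$. Moreover,
$$(1\pm\varepsilon)^{-s}=1\mp4\delta+O(\delta^2).$$
Hence a word $y\notin E$ has count greater than $d$ if $y\le k^-$, and count less than $d$ if $y>k^+$.

For frequent $x$, the set $E$ is disjoint from $[k^-]$, and all its words have count below $d$. So we may take $E_x=\emptyset$.

For rare $x$, take $E_x=E$. Condition on the class sequence, on all word counts, and on the positions of the words in $E\setminus\{x\}$. These determine whether the three listed events and Eq. (10) hold, and we assume that they do. The positions of $x$ then form a uniformly random $d$-subset of at least $N/K$ remaining positions of its class. At most $2\#(E)$ of these positions are adjacent to a token of $E\setminus\{x\}$. The probability that $x$ occupies $j$ or more of them is at most
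$$\big(Kd\,e^{-\sqrt{\log n}/K}\big)^j.$$
For $j=\lceil(\log n)^{2/3}\rceil$ this is $n^{-\omega(1)}$. A union bound over $x$ proves (b).

*Part (c).* Let $\lambda=\min_j\lambda_j$, and note that $NU_j\ge NU_j^2\ge j\lambda$. Apply Eq. (4), with relative error $\lambda^{-1/4}$, to the class counts and class-bigram counts within $[j]$, for every $j\ge J/2$. The total failure probability is at most
$$K\sum_je^{-j\sqrt\lambda/K}=o(1).$$
So w.h.p. the first line of Eq. (5) holds for every such set $[j]$, with $U=U_j$. By (b) and Eq. (7), it also holds for $A$, with $U=U_k$. For rare $x$, we use here that $\#(E)=o(NU_k^2)$ by Eq. (10).

For rare $x$, the second line of Eq. (5) follows from $V\le2d\le10\log^2n$ and $U_k\ge(\log n)^{-K}$.

For frequent $x$, part (a) and Eq. (7) give $d=o(NU_x)$. Also, $V\le\#(x,[k^+])+\#([k^+],x)$, and the right side has mean $O(\lambda_x)$. By Eq. (4), we have $V\le K\lambda_x$ outside an event of probability $Ke^{-\lambda_x}$. These probabilities sum to $o(1)$ by Lemma 5.1. Outside these events,
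$$\frac{V\log(2+NV/d^2)}{NU_x^2}\le K\frac{u_x}{U_x}\log\frac{KU_x}{u_x}=o(1).\qquad∎$$

*Proof of Lemma 5.5.* Define
$$M(y,y')=P(y,y')\exp\big(\mathbf 1_{y'=x}\,g(y)+\mathbf 1_{y=x}\,g'(y')\big),$$
so that $\mathbf Ee^S=u^\top M^{N-1}\mathbf 1$. We construct an approximate positive eigenvector of $M$.

The function $v(y)=R^{(n)}_{C(y)a}(\beta e^{g(y)}-1)$ has stationary mean $\alpha\beta-1$. Since $P(y,y')\ge u_{y'}/K$, the series
$$\psi=\sum_{j\ge0}P^j(v-\alpha\beta+1)$$
is uniformly bounded. It satisfies $P\psi+v=\psi+\alpha\beta-1$.

Set $\phi(y)=1+u_x\psi(y)$ for $y\ne x$, and set $\phi(x)=\beta(1+K'u_x)$. Recall that $u_x\le1/J\to0$. We have $M\phi(x)=\beta+O(u_x)$, with an implied constant independent of $K'$ as long as $K'u_x\le1$. We may therefore fix $K'$ so large that $M\phi(x)\le(1-u_x)\phi(x)$. For $y\ne x$,
$$M\phi(y)=1+u_x(P\psi+v)(y)+O(u_x^2)=\phi(y)+u_x(\alpha\beta-1)+O(u_x^2).$$
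Thus $M\phi\le\big(1+u_x(\alpha\beta-1)+Ku_x^2\big)\phi$ in every coordinate. Since $1/K\le\phi\le K$, iterating this inequality proves the lemma. ∎

## B PROOF OF THEOREM 6.1

*Part (a).* An estimator may ignore tokens, so we can take $N=\lfloor(1-\eta)N^*\rfloor$. Let $a,c,\tau$ attain the optimum in Eq. (3), and put $q=P_a^{1-\tau}P_c^\tau$. The minimized function is strictly convex and equals $1$ at both endpoints. Hence $0<\tau<1$ and $\sum q\log(P_c/P_a)=0$. Since $\sum q=1-D$, it follows that
$$\sum\left(q\log\frac q{P_a}-q+P_a\right)=\sum\left(q\log\frac q{P_c}-q+P_c\right)=D.\tag{11}$$

The *type* of an interior position is the pair of classes on either side of it. Fix a small $\gamma>0$. Call a word $x>(1-\gamma)n$ of class $a$ or $c$ *ambiguous* if, for every $(b,b')$, it occupies exactly $\lfloor\mu q(b,b')\rfloor$ positions of type $(b,b')$.

Condition on the class sequence. W.h.p. class $a$ has $(1+o(1))N\pi_aP_a(b,b')$ positions of each type. The type counts of a candidate word of class $a$ are then independent binomials, with means $(1+O(\gamma)+o(1))\mu P_a(b,b')$ and success probabilities $O(1/n)$. By Stirling's formula and Eq. (11), this word is ambiguous with probability
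$$e^{-(D+O(\gamma)+o(1))\mu}\ge n^{-1+\eta/2}$$
when $\gamma$ is small enough.

For two candidates of the same class, the multinomial formula bounds the joint probability by the product of their probabilities times $(1-K/n)^{-K\log n}=1+o(1)$. By Assumption 4.2 and Chebyshev's inequality, class $a$ has at least $n^{\eta/3}$ ambiguous words w.h.p. The same holds for class $c$.

Discard the ambiguous words that occur at an end of the corpus or next to themselves. The expected number discarded is at most $2+KNnu_n^2=O(\log n)$. Each remaining ambiguous word has $O(\log n)$ neighbors. So w.h.p. there are at least $M=\lfloor n^{\eta/4}\rfloor$ pairs of remaining words, one from each class, that are never adjacent.

Exchanging the two words of such a pair throughout the corpus preserves all word counts and all class-bigram counts. It therefore preserves the probability of the corpus. Call a corpus *good* if it has $M$ such pairs.

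Now fix the observed, renamed text and the partition that the estimator outputs. Let $\Sigma$ be the set of renamings under which this partition is correct and the underlying corpus is good. Each member of $\Sigma$ yields $M$ renamings of equal posterior probability, one for each exchange. All the renamings so obtained are distinct: since each class has at least three words, the new partition identifies the two exchanged names. Hence $\Sigma$ has posterior probability at most $1/M$, and the estimator succeeds with probability at most $1/M+o(1)$.

*Part (b).* By part (a), and passing to subsequences, we may assume that $N\ge N^*/2$. Fix $J$. As in Lemma 5.2, the first $J$ arrivals are $1,\dots,J$ w.h.p. The expected number of bigrams among these words is $O(Nu_1^2)=o(1)$. So w.h.p. all scores in these steps are zero, and each merge joins a uniformly random pair.

Once two classes have appeared, each such merge mixes classes with probability at least $1/\binom{m+1}2$. A mixed cluster is never split. Since $J$ is arbitrary, the success probability tends to zero. ∎

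## C PROOF OF THEOREM 6.2

Put $\gamma=2-s-\nu>0$ and $d_x=\#(x)$. We have
$$\mu\asymp n^{\nu-1},\qquad Nu_1\asymp n^{1-\gamma},\qquad \mu u_1\asymp n^{-\gamma},\qquad \sum_zu_z^2\le Ku_1^2\log n.$$
By Eq. (4), w.h.p. $Nu_x/2\le d_x\le2Nu_x$ for all $x$.

**The cost of a merge.** Let
$$f(p,q)=(p+q)\log(p+q)-p\log p-q\log q.$$
This function is nonnegative, increasing, concave and homogeneous, and hence superadditive. It satisfies $f(0,q)=0$ and $\partial_qf=\log(1+p/q)$.

Consider distinct words with $d_x\le d_y$. Let $Z$ consist of $x$, $y$ and all words that immediately follow a token of $x$. Define $Z'$ in the same way from the words that precede $x$. Put $e_{xy}=\max\{\#(y,Z),\#(Z',y)\}$.

Expand the logarithm in Eq. (1). Merging $x$ and $y$ lowers the unigram terms by $2f(d_x,d_y)+O(\log n)$, where the error comes from the two ends of the corpus. Merging their rows raises the bigram terms by
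$$\sum_zf(\#(x,z),\#(y,z))\in[0,f(d_x,e_{xy})],$$
and then merging their columns obeys the same bound. The loss $\Delta(x,y)$ in $Q$ therefore satisfies
$$-2f(d_x,e_{xy})-K\log n\le\Delta(x,y)-2f(d_x,d_y)\le K\log n.\tag{12}$$

**Shared neighbors.** Generate the chain by giving each word an independent i.i.d. list of successors. Let $Z^+$ consist of $x$, $y$ and the first $\lfloor2Nu_x\rfloor$ entries of the list of $x$. On the event above, $Z\subseteq Z^+$. Since $|Z^+|\le Kn^{1-\gamma}$, we have $u(Z^+)\le Kn^{-\gamma(1-s)}$.

If $Nu_x\le2\mu\log n$, we can say more. The masses of the listed words are independent, lie in $[0,u_1]$, and have total mean at most $K\mu u_1^2\log^2n=o(u_1)$. A Chernoff bound gives $u(Z^+)\le Ku_1\log n$ with probability at least $1-n^{-3}$.

The list of $y$ is independent of $Z^+$. With probability at least $1-n^{-3}$, at most $K(Nu_y\,u(Z^+)+\log n)$ of its first $\lfloor2Nu_y\rfloor$ entries lie in $Z^+$. The same argument for the reversed chain handles $Z'$.

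Thus w.h.p., uniformly over pairs, $e_{xy}=o(d_y)$, and $e_{xy}\le K\log n$ whenever $d_y\le\mu\log n$. By Eq. (12),
$$\Delta(x,y)=2f(d_x,d_y)+O(\log^2n)\quad\text{if }d_y\le\mu\log n,\tag{13}$$
$$\Delta(x,y)\ge2\int_{\max\{e_{xy},\mu\}}^{d_y}\log\left(1+\frac{\mu}{2q}\right)dq-K\log n=\omega(\mu)\quad\text{otherwise.}\tag{14}$$

**The two smallest counts.** Let $G=\lceil\log^3n\rceil$ and $W=\{x:Nu_x\le\mu+\sqrt\mu\log n\}$. This is an interval ending at $n$, with $|W|\to\infty$ and $u(W)\to0$. By Eq. (4), w.h.p. every word outside $W$ has count greater than $\mu+G$.

The counts in $W$ are within $o(1)$ in total variation of independent variables $Y_x\sim\mathrm{Poisson}(Nu_x)$. To see this, condition on the class totals $N_a=N\pi_a^{(n)}+O_P(\sqrt N)$. The number of class-$a$ tokens in $W$ is $\mathrm{Binomial}(N_a,p_a)$, where $p_a=o(1)$. Its distance from $\mathrm{Poisson}(N_ap_a)$ is at most $p_a$ (Barbour and Hall, 1984). Replacing $N_a$ by its mean shifts the Poisson mean by $O_P(\sqrt{p_a})$ standard deviations. Splitting each Poisson total multinomially among the words then gives the claim.

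Write $F_x(j)=\Pr(Y_x\le j)$, which is nondecreasing in $x$. Let $\theta$ be the least integer with $\sum_{x\in W}F_x(\theta)\ge1$. For each fixed $i$, the laws of $Y_{n-i}$ and $Y_n$ are within $o(1)$ of each other. The minimality of $\theta$ therefore forces $F_n(\theta-1)\to0$. Hence $\max_xF_x(\theta)\to0$ and $\theta<\mu$.

Values below $\mu-\sqrt\mu\log n$ have probability $n^{-\omega(1)}$. Within $2\sqrt\mu\log n$ of $\mu$, consecutive Poisson probabilities have ratio $1+O(\log n/\sqrt\mu)$. It follows that
$$F_x(\theta+G)\le(1+o(1))F_x(\theta-1)+n^{-\omega(1)}.$$
So both $\sum_xF_x(\theta)$ and $\sum_xF_x(\theta+G)$ tend to $1$. In particular, w.h.p. no count lies in $(\theta,\theta+G]$.

By monotonicity and Assumption 4.2, each class contributes at least $1/L-o(1)$ to $\sum_xF_x(\theta)$. The numbers of words with count at most $\theta$ in the different classes are thus asymptotically independent Poisson variables, with means between $1/L-o(1)$ and $1+o(1)$. With probability bounded away from zero, exactly two words have count at most $\theta$, they belong to different classes, and all other counts exceed $\theta+G$.

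By Eq. (13), merging these two words costs $O(\mu)$. Every other pair has a value of $f(d_x,d_y)$ larger by at least $G/K$. By Eqs. (13) and (14), these two words form the unique cheapest merge. ∎

## D PROOF OF THEOREM 6.3

Sufficiency follows from the proof of Lemma 5.2, with $J=n$ and weights $u_x$.

For necessity, let $i>m$ be the first index at which the condition fails, and let $a,c$ be two classes that violate it. Since the $P_b$ are distinct, $\Gamma_i\ne[m]$, and so $i<n$. Define
$$G_{xy}=\sqrt N\left(\frac{N\,\#(x,y)}{\#(x)\,\#(y)}-R_{C(x)C(y)}\right),\qquad x,y\le i.$$

For a chain with positive transitions, the centered and scaled bigram counts have a Gaussian limit. Its support is the space of matrices with total sum zero in which each row sum equals the corresponding column sum (Billingsley, 1961). Using row and column $n$, any $i\times i$ block extends to a matrix whose row and column sums all vanish. By the delta method, $G$ therefore has a Gaussian limit with full support on $\mathbb R^{i\times i}$.

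Call a merge of pure clusters *null* if $R_{C(x)C(y)}$ remains constant on each resulting block. Other merges lose order $N$. By Taylor expansion, a null merge loses
$$\frac12\sum_{x,y\text{ active}}\frac{u_xu_y}{R_{C(x)C(y)}}\,(\bar G_{xy}-\bar G'_{xy})^2+o_P(1),$$
where $\bar G$ and $\bar G'$ are the $u\times u$-weighted block averages of $G$ before and after the merge. At a given step, different null merges give different nonzero quadratic forms. It suffices to find one $G$ at which strict inequalities between these forms force an incorrect merge. The inequalities then hold on an open set, which has positive limiting probability.

If $i=m+1$, choose a word of class $a$ and a word of class $c$. Give them equal rows and equal columns in $G$, and choose $G$ otherwise generically. Their merge has limiting loss zero, and every other merge has positive loss.

If $i>m+1$, the minimality of $i$ implies that word $i$ is the first word of one of the two classes, say $a$. Choose $G$ generically on $[i-1]^2$, so that the earlier merges are uniquely determined and all null merges of old clusters have positive loss. Give word $i$ the average row and column of a current cluster of class $c$, with the average over that cluster's diagonal block as $G_{ii}$. Merging word $i$ into this cluster then has limiting loss zero. Every correct merge joins two old clusters and has positive loss. ∎
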